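\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m{A}}
\newcommand{\Ah}{\hat{\m{A}}}
\newcommand{\Z}{\hat{\m{Z}}}
\newcommand{\Y}{\hat{\m{Y}}}
\newcommand{\C}{\m{C}}
\newcommand{\I}{\m{I}}
\newcommand{\x}{\m{x}}
\newcommand{\xh}{\hat{\m{x}}}
\newcommand{\bb}{\m{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Operator Shifting Attains the Gaussian Noise Threshold\\ for Stationary Iterative Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

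\begin{abstract}
Suppose that a nonsingular real matrix $\A$ is observed with independent $\mathcal N(0,\sigma^2)$ errors in its entries, where $\sigma$ is known. We ask when the observation suffices to design a stationary linear iteration that, given exact residuals, converges to the solution of $\A\x=\bb$. Let $s=\sigma^2\|\A^{-1}\|_F^2$ and $p=\Pb(\sigma\|\A^{-1}\m g\|>1)$, with $\m g$ a standard Gaussian vector. For every $\A$ in every dimension, we prove that any such design fails with probability at least $p/2$ for some matrix with the same singular values. If $s<1$, iterative refinement with the scalar operator shift of Etter and Ying can be tuned to fail with probability arbitrarily close to, or below, $2p/(1-s)$. When the stable rank of $\A^{-1}$ tends to infinity, this gives a sharp information-theoretic threshold at $s=1$, while unshifted refinement stops being reliable at $s=1/4$. Below the threshold, a shift computed from one noisy solve gives a convergence factor of at most $\sqrt s+o(1)$. This last guarantee extends to independent noise entries of equal variance and bounded kurtosis. The obstruction above the threshold is topological: a convergent iteration reveals the sign of $\det\A$, and we compute exactly how well that sign can be estimated.
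\end{abstract}

\noindent\textbf{Key words.} Operator Shifting, Iterative Refinement, Random Matrices, Spectral Radius, Minimax Lower Bounds.

\noindent\textbf{AMS subject classifications.} 65F10, 62C20, 60B20

\section{Introduction}

The matrix in a linear system
\begin{equation}\label{eq:sys}
\A\x=\bb,\qquad \A\in GL(\R^n),
\end{equation}
is often available only as a noisy copy $\Ah=\A+\Z$. Solving with the copy gives $\xh=\Ah^{-1}\bb$, which inherits the noise.

In many such problems one can still evaluate the true residual $\bb-\A\x$ of a proposed solution. For example, $\A$ may be the response of a physical device, or a simulator that can be applied but not factored, and $\Ah$ a model fitted to measurements. It is then natural to use the model to correct the solution repeatedly. If the corrections converge, the noise leaves no error in the answer. This paper determines how much noise that process can tolerate.

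\subsection{Operator Shifting}

Etter and Ying \cite{ey20,ey21} proposed replacing $\Ah^{-1}$ by a shifted inverse, in the simplest case $(1-\beta)\Ah^{-1}$. For general matrices, they showed that the \emph{shift factor} $\beta$ minimizing the mean squared residual is nonnegative, provided that this mean is finite, the noise is symmetrically distributed, and $\bb$ is isotropic. They also asked which structural features separate the general linear group from the positive definite cone, and noted the lack of guarantees for their truncated estimate of $\beta$.

Their error measure is the size of the matrix
\begin{equation}\label{eq:E}
\m E_\beta\equiv\I-(1-\beta)\A\Ah^{-1}.
\end{equation}
This same matrix maps each residual to the next in the shifted refinement iteration
\begin{equation}\label{eq:ir}
\x_{k+1}=\x_k+(1-\beta)\Ah^{-1}(\bb-\A\x_k).
\end{equation}
The iteration converges from every start exactly when the spectral radius $\rho(\m E_\beta)$ is below one. If $\A$ and $\Ah$ are symmetric positive definite, then $\A\Ah^{-1}$ has positive eigenvalues, and a shift factor close to one gives convergence however large the noise is. For general matrices, we will find a noise level beyond which no design is reliable.

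\subsection{Novel Contributions and Paper Overview}

We address three questions.
\begin{enumerate}
\item How much noise can shifted refinement tolerate, and how fast is it?
\item Could a different use of $\Ah$ tolerate more? Candidates include Tikhonov regularization, singular value shrinkage, a learned preconditioner, and momentum.
\item Can the shift factor be computed from the data?
\end{enumerate}
The answers depend on two numbers,
\begin{equation}\label{eq:s}
s\equiv\sigma^2\|\A^{-1}\|_F^2,\qquad \delta\equiv\sigma^2\|\A^{-1}\|_2^2,
\end{equation}
where $\sigma^2$ is the variance of a noise entry. Their ratio $s/\delta$ is the stable rank of $\A^{-1}$.

\begin{theorem}[Informal]\label{thm:informal}
Let the noise entries be independent $\mathcal N(0,\sigma^2)$ with $\sigma$ known. Consider any sequence of problems with $s\to s_0\in(0,\infty)$ and $\delta\to0$.
\begin{itemize}
\item Unshifted refinement converges with probability $1-o(1)$ if $s_0<1/4$. It fails with probability at least $1/2-o(1)$ if $s_0>1/4$.
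\item If $s_0<1$, a shift factor $\hat\beta$ computed from one solve with $\Ah$ satisfies $\rho(\m E_{\hat\beta})\le\sqrt{s_0}+o(1)$ with probability $1-o(1)$.
\item If $s_0>1$, every rule for building a stationary, linear, residual-driven iteration from $\Ah$ fails with probability at least $1/2-o(1)$, for some true matrix with the given singular values.
\end{itemize}
\end{theorem}

A single scalar therefore doubles the tolerable noise amplitude, and no stationary linear method can raise it further. No bound on the condition number of $\A$ is assumed.

Behind Theorem~\ref{thm:informal} are inequalities that hold for each $\A$ and do not involve $n$. Section~\ref{sec:theory} proves an exact identity for the law of a noisy solve and a two-sided tail bound for the spectral radius of $\Z\A^{-1}$. Section~\ref{sec:nec} proves the lower bound over all designs. Section~\ref{sec:main} combines them into our main result, Theorem~\ref{thm:main}, which answers questions (1) and (2). Section~\ref{sec:mc} answers question (3) and also returns to the single-solve problem of \cite{ey21}, where true residuals are not available. Section~\ref{sec:univ} treats non-Gaussian noise.

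\section{Related Work}

Operator shifting was introduced for elliptic systems in \cite{ey20}, extended to general matrices in \cite{ey21}, and applied to policy evaluation by Tang, Ying, and Zhu \cite{tyz}. Lolas and Ying \cite{ly} derived optimal spectral shrinkage for functions of large noisy symmetric matrices. These works concern the error of one estimate, rather than the convergence of an iteration built from it.

The classical analysis of iterative refinement gives sufficient conditions in terms of a norm of the relative perturbation \cite{moler,ch}. In our model $\|\Z\A^{-1}\|_2$ is typically at least of order $\sqrt{n\delta}$, which can be arbitrarily large while $s<1$. Damping and regularization of noisy preconditioners have recently been studied for analog hardware \cite{shah1,shah2}. Chen, Greenbaum, and Trogdon \cite{cgt} found the limiting convergence rate of GMRES on a shifted Ginibre matrix. Derezi\'nski, Epperly, and Meyer \cite{dem} study the matrix-vector complexity of \eqref{eq:sys} without a noisy copy.

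Iteration \eqref{eq:ir} can also be read as an integral controller. It is classical in process control that a stable integral controller must have the correct determinant sign \cite{nied,morari}, and Lemma~\ref{lem:orient} is a version of that fact. Our contribution is to solve the resulting testing problem exactly and to show that this one obstruction determines the threshold. Lower bounds for learning to stabilize, based on weak controllability, appear in \cite{tsiamis}.

In random matrix theory, the condition $s<1$ is familiar as the condition for the origin to lie outside the limiting spectrum of a deformed i.i.d.\ matrix; see Bordenave and Capitaine \cite{bc}. Large deviations of the spectral radius for i.i.d.\ entries are studied by Han \cite{han}. Our proofs borrow several ideas. Counting eigenvalues through invariant lines and planes comes from Edelman, Kostlan, and Shub \cite{eks} and Edelman \cite{edelman}. Second moments of the characteristic polynomial, and their use for the spectral radius, come from Basak and Zeitouni \cite{bz} and Bordenave, Chafa\"i, and Garc\'ia-Zelada \cite{bcg}. Exchanging a determinant with an expectation also underlies determinantal averaging \cite{dm}. Finally, Section~\ref{sec:nec} uses the first time at which a matrix Brownian motion is singular. The law of this time belongs to the theory of Wishart processes developed by Donati-Martin, Doumerc, Matsumoto, and Yor \cite{ddmy}. We derive the form we need and do not claim that law as new.

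We are not aware of earlier work that identifies the noise threshold over all stationary designs, or that bounds their best failure probability matrix by matrix.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Conditions}\label{sec:cond}

Until Section~\ref{sec:univ}, we assume the following.
\begin{enumerate}
\item \textbf{General Matrix}: $\A$ is any nonsingular real $n\times n$ matrix.
\item \textbf{Gaussian Noise}: the entries of $\Z$ are independent $\mathcal N(0,\sigma^2)$, and $\sigma>0$ is known.
\end{enumerate}
Throughout, $\m g$ and $\m h$ are independent standard Gaussian vectors, and $\varphi$ is the standard Gaussian density in the appropriate dimension. Define
\begin{equation}
\Y\equiv\Z\A^{-1},\qquad \C\equiv\sigma^2\A^{-T}\A^{-1},\qquad S\equiv\m g^T\C\m g=\sigma^2\|\A^{-1}\m g\|^2 .
\end{equation}
The rows of $\Y$ are independent $\mathcal N(\m 0,\C)$ vectors, with $\tr\C=s$ and $\|\C\|_2=\delta$. Since $\Ah=(\I+\Y)\A$, almost surely
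\begin{equation}\label{eq:mobius}
\m E_\beta=(\Y+\beta\I)(\I+\Y)^{-1}.
\end{equation}
The weighted chi-square variable $S$ has a density and has mean $s$. Since $\|\C\|_F^2\le s\delta$, the inequalities of Laurent and Massart \cite[Lemma 1]{lm} bound both $\Pb(S-s\ge2\sqrt{s\delta t}+2\delta t)$ and $\Pb(s-S\ge2\sqrt{s\delta t})$ by $e^{-t}$. Consequently, for $\epsilon>0$,
\begin{equation}\label{eq:lm}
\max\{\Pb(S>s+\epsilon),\ \Pb(S<s-\epsilon)\}\le\exp\Big(-\frac{\epsilon^2}{4\delta(s+\epsilon)}\Big).
\end{equation}

\subsection{The Signed Law of a Noisy Solve}

Let $\bb\sim\mathcal N(\m 0,\I)$ be independent of $\Ah$, and let $\xh=\Ah^{-1}\bb$. Define
\begin{equation}\label{eq:betahat}
\hat\beta\equiv\frac{\sigma^2\|\xh\|^2}{1+\sigma^2\|\xh\|^2},\qquad
\hat{\m u}\equiv\sqrt{1-\hat\beta}\,\A\xh,\qquad
\hat{\m w}\equiv\frac{\bb-(1-\hat\beta)\A\xh}{\sqrt{\hat\beta}} .
\end{equation}
Thus $\hat{\m w}$ is the rescaled residual of a shifted solve. The joint law of these quantities becomes explicit when it is weighted by the sign $\chi\equiv\sgn\det(\I+\Y)$.

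\begin{theorem}\label{thm:signed}
For every bounded measurable $f$,
\begin{equation}\label{eq:signed}
\E[\chi f(\hat{\m u},\hat{\m w})]=\E\left[f(\m g,\m h)\,\mathbf 1_{\{S<1\}}\left(1+\frac{\m g^T\C\m h}{\sqrt{S(1-S)}}\right)\right].
\end{equation}
\end{theorem}

\begin{proof}
For fixed $\Ah$, substitute $\bb=\Ah\x$ in the integral over $\bb$. Since $\chi|\det\Ah|=|\det\A|\det(\Ah\A^{-1})$, every bounded measurable $F$ satisfies
\[
\E[\chi F(\xh,\bb)]=|\det\A|\int\E\big[\det(\Ah\A^{-1})\,\varphi(\Ah\x)\,F(\x,\Ah\x)\big]\,d\x .
\]
Fubini's theorem applies, because with $F=1$ and the determinant replaced by its absolute value the right side equals one.

Fix $\x\ne\m 0$ and put $\tau=\sigma\|\x\|$, so that $\Ah\x\sim\mathcal N(\A\x,\tau^2\I)$. Given $\Ah\x=\bb$, the rows of $\Ah$ are still independent, and $\Ah$ has mean $\A+(\bb-\A\x)\x^T/\|\x\|^2$. The determinant is linear in each row, so its conditional mean is the determinant of this matrix. This gives
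\[
\E[\det(\Ah\A^{-1})\mid\Ah\x=\bb]=1+\frac{\x^T\A^{-1}(\bb-\A\x)}{\|\x\|^2}=\frac{\x^T\A^{-1}\bb}{\|\x\|^2}.
\]
The $\chi$-weighted law of $(\xh,\bb)$ therefore has the signed density
\begin{equation}\label{eq:dens}
|\det\A|\;\tau^{-n}\,\varphi\Big(\frac{\bb-\A\x}{\tau}\Big)\,\varphi(\bb)\,\frac{\x^T\A^{-1}\bb}{\|\x\|^2}.
\end{equation}

Now define $\beta,\m u,\m w$ from $(\x,\bb)$ as in \eqref{eq:betahat}. Then $\tau^2=\beta/(1-\beta)$ and $\beta=\m u^T\C\m u$. The map $\x\mapsto\m u$ is a diffeomorphism onto the ellipsoid $\{\m u^T\C\m u<1\}$, and
\[
d\m u=|\det\A|(1-\beta)^{n/2+1}d\x,\qquad d\bb=\beta^{n/2}d\m w\quad\text{at fixed }\x .
\]
Moreover,
\[
\bb=\sqrt{1-\beta}\,\m u+\sqrt\beta\,\m w,\qquad \frac{\bb-\A\x}{\tau}=-\sqrt\beta\,\m u+\sqrt{1-\beta}\,\m w .
\]
This is a rotation, so the two Gaussian factors in \eqref{eq:dens} multiply to $\varphi(\m u)\varphi(\m w)$. The last factor is
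\[
\frac{\x^T\A^{-1}\bb}{\|\x\|^2}=\frac{\m u^T\C\bb}{\tau^2\sqrt{1-\beta}}=(1-\beta)\Big(1+\frac{\m u^T\C\m w}{\sqrt{\beta(1-\beta)}}\Big).
\]
After substitution, the prefactors cancel against the Jacobians, and \eqref{eq:signed} remains.
\end{proof}

\begin{corollary}\label{cor:sign}
For every $r>0$ and either choice of sign,
\begin{equation}\label{eq:flip}
\Pb\big(\det(\I\pm\Y/r)<0\big)=\tfrac12\,\Pb(S>r^2).
\end{equation}
For every Borel set $J\subset(0,1)$,
\begin{equation}\label{eq:dom}
\Pb(\hat\beta\in J)\ge\Pb(S\in J).
\end{equation}
\end{corollary}

\begin{proof}
When $f$ does not depend on its second argument, the term linear in $\m h$ has mean zero. Taking $f=1$ gives $\E\chi=\Pb(S<1)$. Applying this to the noise $\pm\Z/r$ gives \eqref{eq:flip}. Since $\hat\beta=\hat{\m u}^T\C\hat{\m u}$, we also have $\Pb(\hat\beta\in J)\ge\E[\chi\mathbf 1_{\{\hat\beta\in J\}}]=\Pb(S\in J)$.
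\end{proof}

\subsection{The Spectral Radius of the Relative Noise}

A negative determinant in \eqref{eq:flip} forces $\Y$ to have a real eigenvalue outside $[-r,r]$. We next show that, for $r^2>s$, this event accounts for the whole tail of $\rho(\Y)$ up to an explicit factor. We need a standard second moment calculation (compare \cite{bz,bcg}).

\begin{lemma}\label{lem:second}
Let $\Xi$ be an $n\times n$ matrix with independent real entries of mean zero and variance one, and let $\m B$ be a fixed real $n\times n$ matrix. Write $\det(\I+\zeta\Xi\m B)=\sum_kD_k\zeta^k$. The $D_k$ are orthogonal in $L^2$, and $\E D_k^2\le\|\m B\|_F^{2k}$. Hence, for complex $\zeta$ with $|\zeta|\,\|\m B\|_F<1$,
\[
\E|\det(\I+\zeta\Xi\m B)|^2\le(1-|\zeta|^2\|\m B\|_F^2)^{-1}.
\]
\end{lemma}

\begin{proof}
The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
D_k=\sum_{|I|=|J|=k}\det\Xi_{I,J}\,\det\m B_{J,I}.
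\end{equation}
The monomials occurring in the minors of $\Xi$ are orthonormal. Thus the $D_k$ are orthogonal, and
$\E D_k^2=k!\sum_{I,J}(\det\m B_{J,I})^2=k!\,e_k(\m B^T\m B)\le\|\m B\|_F^{2k}$.
Here $e_k$ is the $k$th elementary symmetric function of the eigenvalues.
\end{proof}

\begin{theorem}\label{thm:radius}
For every $r>\sqrt s$,
\begin{equation}\label{eq:radius}
\tfrac12\,\Pb(S>r^2)\le\Pb(\rho(\Y)>r)\le\frac{2r^2}{r^2-s}\,\Pb(S>r^2).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:flip}. For the upper bound, put $\kappa=r^2/(r^2-s)$. Let $\mathcal M_1$ be the set of real numbers of modulus above $r$. Let $\mathcal M_2$ be the set of real $2\times2$ matrices with nonreal eigenvalues of modulus above $r$. Let $N_k$ count the $k$-dimensional real invariant subspaces on which $\Y$ acts by an element of $\mathcal M_k$, with $N_2=0$ if $n=1$. Then $\Pb(\rho(\Y)>r)\le\E N_1+\E N_2$.

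\emph{Coordinates.} Fix $k\in\{1,2\}$ with $k\le n$. For $\m K\in\R^{(n-k)\times k}$, set
\[
\m Q=\begin{bmatrix}\I_k\\ \m K\end{bmatrix},\qquad
\m P=\begin{bmatrix}-\m K&\I_{n-k}\end{bmatrix},\qquad
\m J=\begin{bmatrix}\m 0\\ \I_{n-k}\end{bmatrix}.
\]
These satisfy $\m P\m Q=\m 0$, $\m P\m J=\I$, and $\m J\m P=\I-\m Q[\I_k\ \ \m 0]$. For Lebesgue almost every matrix, each invariant $k$-plane is the range of such a $\m Q$. Indeed, almost every matrix has finitely many invariant subspaces, and a random orthogonal conjugation puts all the $k$-dimensional ones in this form.

The unique matrix $\m Y$ with $\m Y\m Q=\m Q\m M$ and $\m Y\m J=\m V$ is
\[
\Psi(\m K,\m M,\m V)=[\,\m Q\m M-\m V\m K\quad\m V\,].
\]
At fixed $\m V$, the first block has differential $\m Q\,d\m M+\m J\,d\m K\,\m M-\m V\,d\m K$. Multiply it on the left by the matrix with block rows $[\I_k\ \ \m 0]$ and $\m P$, which has determinant one. The result has blocks
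\[
d\m M-[\I_k\ \ \m 0]\m V\,d\m K\qquad\text{and}\qquad d\m K\,\m M-\m P\m V\,d\m K .
\]
So the absolute Jacobian of $\Psi$ is the product of $|\det(\lambda\I-\m P\m V)|$ over the eigenvalues $\lambda$ of $\m M$. For $\m M\in\mathcal M_k$ and any one of its eigenvalues $\lambda$, this equals
\begin{equation}\label{eq:jac}
|\det\m M|^{n-k}\,|\det(\I-\m P\m V/\lambda)|^k .
\end{equation}
By the area formula, $\E N_k$ is the integral of \eqref{eq:jac} times the density of $\Y$ at $\Psi$, taken over $\m K$, $\m V$, and $\m M\in\mathcal M_k$.

\emph{The integral over $\m V$.} Since $\det[\m Q\ \ \m J]=1$, this density factors into the density of $\Y\m Q$ at $\m Q\m M$ and the conditional density of $\Y\m J$ at $\m V$. With $\Sigma=\m Q^T\C\m Q$, Gaussian regression gives
\[
\Y=\Y\m Q\,\Sigma^{-1}\m Q^T\C+\Y_0 .
\]
Here $\Y_0$ is independent of $\Y\m Q$, satisfies $\Y_0\m Q=\m 0$, and has i.i.d.\ centered Gaussian rows with covariance at most $\C$. Given $\Y\m Q=\m Q\m M$, we have $\m P\Y\m J=\m P\Y_0\m J$, and
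\[
\det(\I-\m P\Y_0\m J/\lambda)=\det(\I-\Y_0\m J\m P/\lambda)=\det(\I-\Y_0/\lambda).
\]
By Lemma~\ref{lem:second}, the $k$th absolute moment of this determinant is at most $\kappa^{k/2}$. Therefore
\[
\E N_k\le\kappa^{k/2}\int\!\!\int_{\mathcal M_k}(\det\Sigma)^{-n/2}\,\varphi(\m Q\m M\Sigma^{-1/2})\,|\det\m M|^{n-k}\,d\m M\,d\m K .
\]

\emph{The remaining integral.} Put $\m N=\m M\Sigma^{-1/2}$ and $\Gamma=\m Q\m N\in\R^{n\times k}$. The map $(\m K,\m M)\mapsto\Gamma$ is injective for invertible $\m M$, and
\[
d\Gamma=|\det\m N|^{n-k}d\m N\,d\m K=(\det\Sigma)^{-n/2}|\det\m M|^{n-k}d\m M\,d\m K .
\]
The double integral is thus the probability that $\m M\in\mathcal M_k$ when $\Gamma$ is standard Gaussian. Note that $(\det\m M)^2=\det(\Gamma^T\C\Gamma)$.

For $k=1$, this probability is $\Pb(S>r^2)$. For $k=2$, the event requires both $\det\m N>0$ and $\det(\Gamma^T\C\Gamma)>r^4$. The matrix $\m N$ is the top block of $\Gamma$, so negating a column of $\Gamma$ reverses the first inequality and preserves the second. By Hadamard's inequality, $\det(\Gamma^T\C\Gamma)\le S_1S_2$, where $S_1,S_2$ are copies of $S$. The probability is then at most $\frac12\Pb(S_1S_2>r^4)\le\Pb(S>r^2)$. Altogether,
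\[
\E N_1+\E N_2\le(\sqrt\kappa+\kappa)\,\Pb(S>r^2)\le2\kappa\,\Pb(S>r^2).\qedhere
\]
\end{proof}

\section{The Necessity of Low Noise}\label{sec:nec}

We now allow much more general uses of $\Ah$. A \emph{stationary scheme} is a triple of real matrices $(\m F,\m G,\m H)$, acting on a state $\m z_k$ of any finite dimension by
\begin{equation}\label{eq:scheme}
\m z_{k+1}=\m F\m z_k+\m G(\bb-\A\x_k),\qquad\x_k=\m H\m z_k .
\end{equation}
It \emph{converges for $\A$} if $\rho(\m F-\m G\A\m H)<1$ and $\x_k\to\A^{-1}\bb$ for every $\bb$. Otherwise it \emph{fails}. The choice $\m F=\m H=\I$ is refinement with an arbitrary preconditioner $\m G$. Larger states accommodate momentum and other multistep methods.

A \emph{rule} is a measurable, possibly randomized, map from $\Ah$ to a stationary scheme. There is no limit on its computational cost.

\subsection{A Convergent Scheme Reveals the Orientation}

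\begin{lemma}\label{lem:orient}
If $(\m F,\m G,\m H)$ converges for $\A$, then
\[
\sgn\det\A=\sgn\det\begin{bmatrix}\I-\m F&\m G\\-\m H&\m 0\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Let $\m N=\I-\m F+\m G\A\m H$. Stability gives $\det\m N>0$, and the condition on the limit gives $\m H\m N^{-1}\m G=\A^{-1}$. Adding the second block column times $\A\m H$ to the first replaces $\I-\m F$ by $\m N$. The block determinant therefore equals $\det\m N\,\det(\m H\m N^{-1}\m G)=\det\m N/\det\A$.
\end{proof}

The right side depends only on the scheme. Every rule thus contains a guess as to which of the two components of $GL(\R^n)$ holds the true matrix. No such guess is needed on the positive definite cone, which is connected.

\subsection{The Best Guess of the Orientation}

\begin{theorem}\label{thm:test}
Let $\m U$ be Haar distributed on $O(n)$ and independent of $\Z$. Any guess of $\sgn\det(\m U\A)$ based on $\m U\A+\Z$ is wrong with probability at least $\frac12\Pb(S>1)$, even if $\A$ is known. The guess $\sgn\det(\m U\A+\Z)$ attains this value.
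\end{theorem}

\begin{proof}
Call a bounded measurable function $\psi$ on matrices \emph{odd} if $\psi(\m R\m M)=\det(\m R)\,\psi(\m M)$ for all $\m R\in O(n)$ and all $\m M$. An odd function vanishes at every singular $\m M$, because the reflection along a left null vector fixes $\m M$. By the orthogonal invariance of the noise, if $\psi$ is odd then so is $\psi_t(\m M)=\E\psi(\m M+\sqrt t\,\Z)$ for every $t\ge0$.

Let $\m W_t$ be a matrix Brownian motion started at $\A$, with entry variance $\sigma^2t$. Let $T$ be the first time at which $\m W_t$ is singular. For odd $\psi$, the strong Markov property gives
\[
\E[\psi(\m W_1)\mathbf 1_{\{T\le1\}}]=\E[\psi_{1-T}(\m W_T)\mathbf 1_{\{T\le1\}}]=0 .
\]
Consequently,
\begin{equation}\label{eq:killed}
\E\psi(\A+\Z)=\E[\psi(\m W_1)\mathbf 1_{\{T>1\}}].
\end{equation}
Take $\psi(\m M)=\sgn\det(\m M\A^{-1})$. By continuity of the path, $\psi(\m W_1)=1$ on $\{T>1\}$. So \eqref{eq:killed} and Corollary~\ref{cor:sign} show that $\Pb(T>1)=\E\chi=\Pb(S<1)$.

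Now consider any guess with values $\pm1$, and let $\phi\in[-1,1]$ be its conditional mean given the observation. The function $\psi(\m M)=\E_{\m U}[\sgn\det(\m U\A)\,\phi(\m U\m M)]$ is odd and bounded by one. By \eqref{eq:killed},
\[
\Pb(\text{right})-\Pb(\text{wrong})=\E[\sgn\det(\m U\A)\,\phi(\m U\A+\Z)]=\E\psi(\A+\Z)\le\Pb(S<1).
\]
This is the claimed bound, and $\phi=\sgn\det$ gives equality.
\end{proof}

\section{Main Theorem}\label{sec:main}

The matrices $\m U\A$, for $\m U\in O(n)$, share their singular values, and hence also $s$, $\delta$, and the law of $S$. Define the best achievable failure probability on this family by
\begin{equation}
\pi(\A)\equiv\inf_{\text{rules}}\ \sup_{\m U\in O(n)}\Pb\big(\text{the scheme built from }\m U\A+\Z\text{ fails for }\m U\A\big).
\end{equation}
The rules in the infimum may be tailored to the family, so they effectively know $\A^T\A$.

\begin{theorem}[Main Theorem]\label{thm:main}
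Under the conditions of Section~\ref{sec:cond}, the following hold for every $n$ and every $\A$.
\begin{enumerate}
\item[(a)] \textbf{All rules.} $\pi(\A)\ge\frac12\Pb(S>1)$. Indeed, each rule fails with at least this probability for some $\m U\A$.
\item[(b)] \textbf{Operator shifting.} If $s<1$, then
\[
\pi(\A)\le\inf_{0<\beta<1}\Pb(\rho(\m E_\beta)\ge1)\le\frac{2}{1-s}\,\Pb(S>1)\le\frac{4}{1-s}\,\pi(\A).
\]
\item[(c)] \textbf{Rate.} Let $0<r<1$. Every constant $\beta\in\R$ satisfies $\Pb(\rho(\m E_\beta)>r)\ge\frac12\Pb(S>r^2)$. If $r^2>s$, the choice $\beta=r^2$ satisfies
\[
\Pb(\rho(\m E_{r^2})>r)\le\frac{2r^2}{r^2-s}\,\Pb(S>r^2).
\]
\item[(d)] \textbf{No shift.} $\Pb(\rho(\m E_0)\ge1)\ge\frac12\Pb(S>1/4)$. If $s<1/4$, then also $\Pb(\rho(\m E_0)\ge1)\le\frac{2}{1-4s}\Pb(S>1/4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a rule, guess the orientation using Lemma~\ref{lem:orient}, and guess $+1$ if the block determinant vanishes. The scheme fails whenever the guess is wrong. By Theorem~\ref{thm:test}, the failure probability averaged over Haar distributed $\m U$ is at least $\frac12\Pb(S>1)$.

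(c) By \eqref{eq:mobius}, the eigenvalues of $\m E_\beta$ are $(\lambda+\beta)/(1+\lambda)$, where $\lambda$ ranges over the eigenvalues of $\Y$. For all complex $\lambda$,
\begin{equation}\label{eq:disc}
|\lambda+r^2|^2-r^2|1+\lambda|^2=(1-r^2)(|\lambda|^2-r^2).
\end{equation}
Hence $\rho(\m E_{r^2})>r$ if and only if $\rho(\Y)>r$, and Theorem~\ref{thm:radius} gives the upper bound.

For the lower bound, first suppose $\beta\le r^2$. By \eqref{eq:flip}, $\Y$ has a real eigenvalue $\lambda<-r$ with probability at least $\frac12\Pb(S>r^2)$. For such an eigenvalue, $|\lambda+\beta|\ge|\lambda+r^2|>r|1+\lambda|$. If $\beta>r^2$, the same inequalities hold for a real eigenvalue $\lambda>r$, which exists with at least the same probability.

(b) The law of $\rho(\m E_\beta)$ is the same for every $\m U\A$, which gives the first inequality. The second follows from (c) as $r\uparrow1$. The third is (a).

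(d) The unshifted iteration fails exactly when $\Y$ has an eigenvalue with real part at most $-1/2$. The lower bound is therefore \eqref{eq:flip} with $r=1/2$. The upper bound follows from Theorem~\ref{thm:radius} as $r\uparrow1/2$.
\end{proof}

Part (b) is a multiplicative comparison, so it remains informative when the failure probabilities are exponentially small. The constant $1/2$ in (a) cannot be increased: for $n=1$, refinement with a small multiple of $\sgn\Ah$ attains it. Above the threshold, part (a) and the lower tail inequality preceding \eqref{eq:lm} give
\begin{equation}\label{eq:super}
\pi(\A)\ge\frac12-\frac12\exp\Big(-\frac{(s-1)^2}{4s\delta}\Big),\qquad s>1 .
\end{equation}
This proves the last item of Theorem~\ref{thm:informal}. Part (d) and \eqref{eq:lm} prove the first.

\begin{remark}[Sample size]
Suppose that we observe $N$ independent copies of $\Ah$. Their mean is a sufficient statistic and has noise variance $\sigma^2/N$. As the stable rank of $\A^{-1}$ tends to infinity, the critical sample size is therefore $\sigma^2\|\A^{-1}\|_F^2$, with leading constant one. Unshifted refinement needs four times as many samples.
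\end{remark}

\begin{remark}[Correlated noise]
Suppose that the noise is $\m L\Z\m R$ for known invertible $\m L$ and $\m R$. A scheme $(\m F,\m G,\m H)$ converges for $\A$ exactly when $(\m F,\m G\m L,\m R\m H)$ converges for $\m L^{-1}\A\m R^{-1}$. This whitening changes $\m E_\beta$ only by a similarity. Theorem~\ref{thm:main} therefore holds with $\m R\A^{-1}\m L$ in place of $\A^{-1}$ in $s$ and $S$, and with the family $\m L\m U\m L^{-1}\A$.
\end{remark}

\section{Monte Carlo Estimation}\label{sec:mc}

The bound in Theorem~\ref{thm:main}(b) uses shift factors near one, for which the iteration is slow. Part (c) points to $\beta\approx s$ for speed, but $s$ depends on the unknown matrix. We estimate it by $\hat\beta$ from \eqref{eq:betahat}, which costs one solve with a random right-hand side.

This estimator is a simplified form of the second-order Taylor estimate in \cite{ey21}. To obtain it from that formula, use one probe vector, omit the terms containing the matrix square of the relative noise, average over the bootstrap noise, and replace the squared length of the probe by $n$. Although the formula comes from a small-noise expansion, \eqref{eq:dom} shows that it is accurate on the whole range $s<1$ once $\delta$ is small.

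\begin{theorem}\label{thm:data}
Assume the conditions of Section~\ref{sec:cond}. Let $s<1$, $0<\epsilon<1-s$, and $r=\sqrt{s+\epsilon}$. With probability at least $1-4\epsilon^{-1}e^{-\epsilon^2/(4\delta)}$,
\begin{equation}\label{eq:data}
|\hat\beta-s|\le\epsilon\qquad\text{and}\qquad\rho(\m E_{\hat\beta})\le r+\frac{2\epsilon}{1-r}.
\end{equation}
\end{theorem}

\begin{proof}
Put $q=e^{-\epsilon^2/(4\delta)}$. By \eqref{eq:dom} and \eqref{eq:lm}, $\Pb(|\hat\beta-s|>\epsilon)\le2q$. By Theorem~\ref{thm:radius} and \eqref{eq:lm}, $\Pb(\rho(\Y)>r)\le2q/\epsilon$. Outside these two events, $|\hat\beta-r^2|\le2\epsilon$, and \eqref{eq:disc} shows that each eigenvalue $\lambda$ of $\Y$ satisfies
\[
\frac{|\lambda+\hat\beta|}{|1+\lambda|}\le\frac{|\lambda+r^2|}{|1+\lambda|}+\frac{2\epsilon}{1-r}\le r+\frac{2\epsilon}{1-r}.\qedhere
\]
\end{proof}

Taking $\epsilon=\delta^{1/3}$ proves the remaining item of Theorem~\ref{thm:informal}.

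\subsection{The Error of a Single Solve}

The same $\hat\beta$ is asymptotically the best scalar shift for the original problem of \cite{ey21}, in which one solves once and never sees a true residual. Under Gaussian noise the mean squared error of $\xh$ is infinite, so we describe the realized error. Write $\|\m v\|_{\m B}^2=\m v^T\m B\m v$ for a symmetric positive definite $\m B$.

\begin{corollary}\label{cor:single}
Assume the conditions of Section~\ref{sec:cond}, with $s\to s_0\in(0,1)$ and $\delta\to0$. Let $\bb\sim\mathcal N(\m 0,\I)$ be independent of $\Ah$, and let $\x=\A^{-1}\bb$. Suppose that $\m M=\A^{-T}\m B\A^{-1}$ satisfies $\|\m M\|_2/\tr\m M\to0$. Then
\begin{equation}\label{eq:curve}
\frac{\|(1-\beta)\xh-\x\|_{\m B}^2}{\|\x\|_{\m B}^2}\longrightarrow s_0+\frac{(\beta-s_0)^2}{1-s_0}
\end{equation}
in probability, uniformly for $\beta$ in bounded sets. The hypothesis on $\m M$ holds for both the residual norm, $\m B=\A^T\A$, and the Euclidean norm, $\m B=\I$.
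\end{corollary}

\begin{proof}
Fix $t\in(s_0,1)$. Apply \eqref{eq:signed} to the indicator of an arbitrary Borel set intersected with $\{\m u^T\C\m u\le t\}$. Since $\E[\,|\m g^T\C\m h|\mid\m g\,]\le\|\C\m g\|\le\sqrt{\delta S}$, the total variation distance between the laws of $(\hat{\m u},\hat{\m w})$ and $(\m g,\m h)$ is at most
\[
\Pb(S>t)+\sqrt{\delta/(1-t)},
\]
which tends to zero. By \eqref{eq:betahat},
\[
\A\big(\x-(1-\beta)\xh\big)=\sqrt{\hat\beta}\,\hat{\m w}+\frac{\beta-\hat\beta}{\sqrt{1-\hat\beta}}\,\hat{\m u}.
\]
After division by $\tr\m M$, the forms $\m g^T\m M\m g$, $\m h^T\m M\m h$, and $\bb^T\m M\bb=\|\x\|^2_{\m B}$ have mean one, and $\m g^T\m M\m h$ has mean zero. All four have variance at most $2\|\m M\|_2/\tr\m M$. Since $\hat\beta\to s_0$ in probability, \eqref{eq:curve} follows. For the two named norms, $\|\m M\|_2/\tr\m M$ equals $1/n$ and $\delta/s$ respectively, and $1/n\le\delta/s\to0$.
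\end{proof}

The naive solve thus has limiting relative squared error $e=s_0/(1-s_0)$, and shifting by $\hat\beta$ reduces it to $s_0=e/(1+e)$. This relation is visible in the experiments of \cite{ey21}. For the uniform two-dimensional walk in Table 1 of that paper, the naive errors are $206\%$, $91.3\%$, and $43.3\%$. The formula gives $67.3\%$, $47.7\%$, and $30.2\%$, and the reported shifted errors are $66.9\%$, $47.5\%$, and $30.1\%$. Those experiments use multinomial noise and a fixed right-hand side, so the agreement is an observation that our theorems do not cover.

\section{The Guarantee Allows for Non-Gaussian Noise}\label{sec:univ}

In the limit $\delta\to0$, the convergence guarantee needs neither Gaussian nor symmetrically distributed noise.

\begin{theorem}\label{thm:univ}
Let $\Z=\sigma\Xi$, where the entries $\xi_{ij}$ are independent, with mean zero, variance one, and fourth moments at most a fixed $\mu$. Suppose that $s\to s_0\in(0,1)$ and $\delta\to0$. Define $\hat\beta$ by \eqref{eq:betahat}, with an independent standard Gaussian $\bb$. For every $\epsilon>0$, with probability tending to one, $\Ah$ is invertible, $|\hat\beta-s_0|\le\epsilon$, and $\rho(\m E_{\hat\beta})\le\sqrt{s_0}+\epsilon$.
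\end{theorem}

\begin{proof}
We compare with the Gaussian case, combining the characteristic polynomial method of \cite{bcg} with the replacement argument of \cite{moo}. Write $\partial_{ij}=\partial/\partial\xi_{ij}$, and set
\[
D(\zeta)=\det(\I+\zeta\Y)=\sum_kD_k\zeta^k,\qquad\m v=\frac{\sigma\operatorname{adj}(\Ah)\,\bb}{\det\A}.
\]
When $D(1)\ne0$, we have $\|\m v\|^2/D(1)^2=\hat\beta/(1-\hat\beta)$. By cofactor expansion, $\m v=\sum_{k\ge1}\m v^{(k)}$ with $v^{(k)}_j=\sum_ib_i\,\partial_{ij}D_k$. All of these polynomials are affine in each variable separately.

\emph{Second moments.} A homogeneous polynomial $P$ of this kind with degree $k$ in $\Xi$ satisfies $\sum_{ij}\E(\partial_{ij}P)^2=k\,\E P^2$. With Lemma~\ref{lem:second}, this gives
\begin{equation}\label{eq:mom}
\E D_k^2\le s^k,\qquad\E\|\m v^{(k)}\|^2\le ks^k,\qquad\E\|\partial_{ij}\m v^{(k)}\|^2=(k-1)\,\E(\partial_{ij}D_k)^2 .
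\end{equation}
By \eqref{eq:cb} with $\m B=\sigma\A^{-1}$, followed by Fischer's inequality,
\begin{equation}\label{eq:infl}
\E(\partial_{ij}D_k)^2\le(k-1)!\sum_{|I|=k,\ I\ni i}\det\C_{I,I}\le(k-1)!\,C_{ii}\,e_{k-1}(\C)\le\delta s^{k-1}.
\end{equation}

\emph{Replacement.} Fix $\ell$, let $\m v_\ell=\sum_{k\le\ell}\m v^{(k)}$, and put $\Phi=(D_1,\dots,D_\ell,\m v_\ell)$. By \eqref{eq:mom} and \eqref{eq:infl}, the numbers $a_{ij}=\E\|\partial_{ij}\Phi\|^2$ satisfy $\max a_{ij}=O(\delta)$ and $\sum a_{ij}=O(1)$. For smooth, compactly supported $\eta$, the function $\Phi\mapsto\eta(D_1,\dots,D_\ell,\|\m v_\ell\|^2)$ has a third derivative whose operator norm is bounded independently of $n$.

Replace the $\xi_{ij}$ by standard Gaussians one at a time. Since $\Phi$ is affine in $\xi_{ij}$ and the first two moments agree, Taylor's theorem shows that one replacement changes $\E\eta$ by $O(\E\|\partial_{ij}\Phi\|^3)$. We now use hypercontractivity \cite[Section 3]{moo}: a multi-affine polynomial of bounded degree in independent, standardized variables with bounded fourth moments has $L^3$ norm at most a constant times its $L^2$ norm. Applying this to each coordinate and using Minkowski's inequality gives $\E\|\partial_{ij}\Phi\|^3=O(a_{ij}^{3/2})$. The total change is $O(\sum a_{ij}^{3/2})=O(\sqrt\delta)$, with a constant depending only on $\ell$, $\mu$, and $\eta$.

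\emph{Passage to the limit.} Let $\Omega$ be the disc $|\zeta|<1/\sqrt{s_0}$. By \eqref{eq:mom}, the terms with $k>\ell$ contribute at most $\sum_{k>\ell}(R\sqrt s)^k$ in mean to the supremum of $|D|$ on $|\zeta|\le R$, and $\E\|\m v-\m v_\ell\|^2\le\sum_{k>\ell}ks^k$. It follows that $(D,\|\m v\|^2)$ is tight, with $D$ viewed as a holomorphic function on $\Omega$ under locally uniform convergence. It also follows that, along any subsequence on which the Gaussian and non-Gaussian pairs both converge in law, they have the same limit $(D_\infty,V_\infty)$.

In the Gaussian case, Theorem~\ref{thm:radius} and \eqref{eq:lm} show that $D$ has no zero in a given compact subset of $\Omega$ with probability tending to one. As $D(0)=1$, Hurwitz's theorem implies that $D_\infty$ almost surely has no zeros in $\Omega$. Theorem~\ref{thm:data} then gives $V_\infty/D_\infty(1)^2=s_0/(1-s_0)$.

Having no zero on a compact set is an open condition. So in the non-Gaussian case, for each $r>\sqrt{s_0}$, we have $\rho(\Y)<r$ with probability tending to one. In particular $\Ah$ is invertible with probability tending to one. The continuous mapping theorem gives $\hat\beta\to s_0$ in probability. Every subsequence has a further subsequence on which this argument applies, so both conclusions hold along the full sequence. The eigenvalue estimate in the proof of Theorem~\ref{thm:data} completes the proof.
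\end{proof}

\section{Conclusion}

Under Gaussian noise, the single random variable $S=\sigma^2\|\A^{-1}\m g\|^2$ governs whether a noisy matrix yields a convergent stationary solver. Its tail gives the exact error probability for estimating the orientation of the true matrix. For $s<1$, it also gives the best failure probability over all rules to within a factor $4/(1-s)$, and scalar operator shifting comes within that factor. At large stable rank the result is a sharp threshold at $s=1$, which a shift computed from one noisy solve attains.

Several questions remain open. Our lower bound covers schemes of the form \eqref{eq:scheme}. It does not cover methods such as GMRES, whose coefficients adapt to the true residuals, or methods that can apply $\A^T$. The threshold is optimal over all stationary schemes, but we have proved the rate $\sqrt s$ optimal only among constant scalar shifts, and we do not know whether a general preconditioner can improve on it. Finally, the lower bound relies on orthogonal invariance. A corresponding theory for sparse or multinomial noise would bring the Markov chain problems of \cite{ey21,tyz} within reach.

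\end{document}
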